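# Four-Dimensional Action Representations Suffice for Globally Optimal Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient with representations for actions (PG-RA) handles a large finite action set by acting in a low-dimensional embedding space. Its existing guarantee is convergence to stationary points. We determine its limits when the internal policy is a Gaussian with shrinking variance. In a generic finite MDP, it converges almost surely to a deterministic policy that cannot be improved along any edge of the polytope spanned by the action embeddings, and every such policy is a possible limit. Consequently, four embedding dimensions give convergence to the optimal policy for any number of actions, with no realizability assumption and at a last-iterate rate of $\tilde O(t^{-1/2})$. Three dimensions do not suffice. The embeddings may be learned together with the policy, and appending four fixed coordinates to them secures optimality.

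## 1 Introduction

Reinforcement learning (RL) agents that recommend items or operate many actuators must choose among thousands of actions. Keeping a policy parameter or a value estimate for every state-action pair is then expensive. An alternative is to embed the actions in $\mathbb R^d$, let an *internal policy* choose a point of $\mathbb R^d$, and decode that point into an action.

Chandak et al. (2019) introduced PG-RA, which learns the embeddings, the internal policy and a critic together. Their main result (their Theorem 2) states that the internal policy's parameters converge almost surely to the set of projected stationary points. They also show that an optimal policy can be represented, but not that the algorithm finds one.

In low dimension, stationarity is a weak guarantee. Consider a single state and a smooth policy class with $n\le|\mathcal A|-2$ parameters. At any parameter, the gradient is a linear function of the reward vector with a kernel of dimension at least two. Every policy with full support is therefore a suboptimal stationary point for some rewards.

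In this paper we show that the actor and critic updates of PG-RA nevertheless find the optimal policy, provided the variance and learning rates are scheduled appropriately. The decoder divides the embedding space into cells, one per action. As the variance shrinks, the objective becomes almost flat inside each cell, and gradient noise makes the policy's mean diffuse there. A wall shared with a worse action repels the mean, while a wall shared with a better action lets it through. The outcome thus depends on which cells touch. In four dimensions, any number of cells can all touch each other.

After reviewing background and related work, we present these contributions:

- A proof that the overall policy converges almost surely to a single deterministic policy, even if the embeddings never converge.
- An exact description of the possible limits in terms of the edges of the embedding polytope.
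- Global optimality at rate $\tilde O(t^{-1/2})$, using four actor parameters and one critic parameter per state. The same conclusion holds in any dimension if the embeddings preserve the order of the action values.
- Proofs that the dimension four and our divergence condition on the learning rates are both sharp.

Chandak et al. state their theorem for general smooth internal policies. Our stronger conclusions concern the isotropic Gaussian family used in their experiments, with one mean per state and a tabular critic. The constants in our rates depend on the instance, and we do not claim that they are polynomial in its size.

## 2 Background

We work with an MDP having finite state and action sets $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$. It has transition function $\mathcal P$, mean rewards $\mathcal R(s,a)$, realized rewards bounded in absolute value by $R_{\max}$, and discount $\gamma\in[0,1)$. A policy $\pi$ has value functions $v^\pi$ and $q^\pi$, and $v^\star$ is the optimal value function. For deterministic $\pi$, the action taken in $s$ is written $\pi(s)$.

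The distance $\|\pi-\pi'\|$ is the largest total variation distance between $\pi(\cdot|s)$ and $\pi'(\cdot|s)$ over states. Value functions carry the maximum norm, and $|\cdot|$ is the Euclidean norm.

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with $d\ge2$. A *representation* is a family $W=(w_a)_{a\in\mathcal A}$ of points of $\mathbb S$, and $\|W-W'\|=\max_a|w_a-w'_a|$. Define
$$N_W(e)=\operatorname*{argmax}_{a}\langle w_a,e\rangle,\qquad \mathcal C_a(W)=\{e\in\mathbb R^d:a\in N_W(e)\}.$$
The decoder $f_W(e)$ returns an element of $N_W(e)$, and $\mathcal C_a(W)$ is the *cell* of $a$. Because the embeddings have unit length, dot-product decoding and nearest-neighbor decoding coincide.

## 3 Related Work

We group the closest work by the ingredient it shares with ours.

**Action Representations:** Van Hasselt and Wiering (2009) and Dulac-Arnold et al. (2015) decode continuous actions using given embeddings. Chandak et al. (2019) learn the embeddings from transitions. Their three-timescale proof relies on a globally stable equilibrium for the representation update. Our proof uses neither an equilibrium nor the form of the representation loss.

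**Tabular Global Convergence:** Global convergence is known for exact policy gradients (Agarwal et al., 2021; Mei et al., 2020) and for REINFORCE in finite-horizon MDPs (Robertson et al., 2025). Kumar et al. (2026) and Hamza and Chen (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity for single-loop actor-critics. The latter work has explicit constants and a weaker exploration assumption than ours. These results use a parameter for each state-action pair. We obtain the same exponent with a number of parameters per state that does not depend on $|\mathcal A|$.

**Low-Dimensional Policies:** Standard bounds for restricted policy classes contain an approximation error (Agarwal et al., 2021). Mei et al. (2023) propose ordering conditions in its place. Lin et al. (2025) show that order-preserving features do not suffice for log-linear softmax policy gradient, even in bandits with exactly linear rewards. They prove convergence in bandits, at rate $O(1/t)$, under further inner-product conditions. For PG-RA we show that order preservation suffices in MDPs. We also give features that need no relation to the MDP, for which we know of no earlier guarantee of this kind.

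**Smoothing and Annealing:** Berthet et al. (2020) study randomly perturbed maximization over polytopes, and Andrieu et al. (2025) study gradient schemes with vanishing smoothing. Annealing methods reach global optima in probability by crossing barriers (Gelfand and Mitter, 1991). Our iterates eventually stop crossing barriers, and the geometry makes crossing them unnecessary.

**Polytopes:** The polytopes we use are due to Carathéodory (1911) and Gale (1963). Related embeddings appear in classification (Grivas et al., 2024; Nueve et al., 2024). Ay et al. (2013) design policy models with few parameters that are compatible with reward maximization. Our contribution is the link between the edges of the polytope and the limits of the stochastic algorithm.

## 4 Optimization over Action Representations

We first construct representations for which a local notion of optimality is global. We then bound the policy gradient for a fixed decoder. Finally, we analyze the algorithm in which the decoder and the policy change together.

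### 4.1 Existence of Representations Without Local Optima

Call $W$ *simplicial* if, for every $x\in\mathbb S$, the points $(w_a)_{a\in N_W(x)}$ are affinely independent. In particular, the $w_a$ are then distinct. Almost every $W$ is simplicial, since it suffices that any $d+1$ or fewer of its points be affinely independent.

Two actions $a\ne b$ are *neighbors* if $N_W(x)=\{a,b\}$ for some $x\in\mathbb S$. Equivalently, $[w_a,w_b]$ is an edge of the convex hull of $W$. A deterministic policy $\pi$ is *edge-optimal* for $W$ if
$$q^\pi(s,\pi(s))\ge q^\pi(s,b)\quad\text{for every state $s$ and every neighbor $b$ of $\pi(s)$.}$$

Two kinds of representation make every edge-optimal policy optimal.

- $W$ is *neighborly* if all pairs of actions are neighbors.
- $W$ is *order-preserving* if, for each deterministic $\pi$ and each $s$, some $y\in\mathbb R^d$ satisfies $\langle y,w_a\rangle>\langle y,w_b\rangle\iff q^\pi(s,a)>q^\pi(s,b)$ for all $a,b$.

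In both cases an edge-optimal policy is greedy for its own action values, and hence optimal. The second case uses the fact that a vertex of a polytope that does not maximize a linear function has an improving edge (Ziegler, 1995).

Choose distinct angles $\tau_a\in[0,2\pi)$ and put
$$\psi_a=2^{-1/2}(\cos\tau_a,\ \sin\tau_a,\ \cos2\tau_a,\ \sin2\tau_a).$$

**Lemma 1.** *The representation $\Psi=(\psi_a)$ in $\mathbb R^4$ is simplicial and neighborly. Let $k\ge2$ and $0<\epsilon<1$. For unit vectors $u_a\in\mathbb R^k$, the lift $w_a=(\sqrt{1-\epsilon^2}\,u_a,\ \epsilon\psi_a)$ is always neighborly, and it is simplicial for almost every $(u_a)$.*

The first assertion is classical. Appendix A proves both.

### 4.2 The Internal Policy Gradient for a Fixed Decoder

Let $\mathcal W$ be a compact set of simplicial representations. Take $W\in\mathcal W$, $x\in\mathbb S$, $\sigma\in(0,1]$ and $Z\sim\mathcal N(0,I_d)$, and define
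$$P_a=P(f_W(x+\sigma Z)=a),\qquad g_a=\mathbf E\big[Z\,\mathbf 1\{f_W(x+\sigma Z)=a\}\big].$$
For $q\in\mathbb R^{\mathcal A}$ with entries bounded by $R_{\max}/(1-\gamma)$ in absolute value, let
$$G(q)=(I-xx^\top)\sum_a q_ag_a,\qquad D(q)=\sum_{\{a,b\}}P_aP_b\,|q_a-q_b|.$$
Then $G(q)/\sigma$ is the gradient of $\sum_aP_aq_a$ along the sphere, and $D(q)$ measures how much the sampled actions differ in value.

Say that $y\in\mathbb R^d$ *sorts* $q$ at $(W,x)$ if the numbers $\langle y,w_a\rangle$, $a\in N_W(x)$, are distinct and $(q_a-q_b)\langle y,w_a-w_b\rangle\ge0$ for all $a,b\in N_W(x)$.

**Lemma 2.** *(i) For each $(W^0,x^0)\in\mathcal W\times\mathbb S$ and each $y$, there are $c,C>0$ and a neighborhood of $(W^0,x^0)$ on which*
$$\langle y,G(q)\rangle\ge cD(q)-Ce^{-c/\sigma^2}$$
*for every $q$ that $y$ sorts at $(W^0,x^0)$.*

*(ii) There are $c,C>0$ such that $|G(q)|\ge cD(q)-Ce^{-c/\sigma^2}$ for all $W,x,\sigma$ and $q$.*

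Appendix B contains the proof. Testing a gradient against an order-preserving direction is an idea from Mei et al. (2023) and Lin et al. (2025). Here the direction only has to order the few actions whose cells meet at $x^0$, so it always exists.

### 4.3 Learning the Policy and the Decoder Together

#### 4.3.1 Algorithm

The internal policy is $\pi_i(\cdot|s)=\mathcal N(\theta_t(s),\sigma_t^2I_d)$, with $\theta_t(s)\in\mathbb S$. The overall policy is
$$\pi_t(a|s)=P\big(f_{W_t}(\theta_t(s)+\sigma_tZ)=a\big).$$
Write $\Gamma(z)=z/|z|$.

> **Algorithm 1: PG-RA with shrinking variance**
>
> Start from $V_0=0$ and any $\theta_0$ and $W_0$. For $t=0,1,\dots$:
>
> 1. Draw $Z_t\sim\mathcal N(0,I_d)$ and take the action $A_t=f_{W_t}(\theta_t(S_t)+\sigma_tZ_t)$.
> 2. Observe the reward $R_t$ and successor $S'_t$. Set $\delta_t=R_t+\gamma V_t(S'_t)-V_t(S_t)$.
> 3. Actor: $\theta_{t+1}(S_t)=\Gamma\big(\theta_t(S_t)+\alpha_t\delta_tZ_t/\sigma_t\big)$.
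> 4. Critic: $V_{t+1}(S_t)=V_t(S_t)+\kappa_t\delta_t$. Entries of $\theta$ and $V$ at other states are unchanged.
> 5. Obtain $W_{t+1}$ from any representation learner.
> 6. Continue from $S_{t+1}=S'_t$, or begin a new episode.

Since $Z_t/\sigma_t$ is the score of the Gaussian, step 3 is the usual actor-critic update. Step 5 can be a gradient step on the supervised loss of Chandak et al., or it can leave $W_t$ fixed.

#### 4.3.2 Global Convergence

Let $\mathcal F_t$ be the history just before $Z_t$ is drawn. Given $\mathcal F_t$ and $Z_t$, the pair $(R_t,S'_t)$ follows the MDP's law at $(S_t,A_t)$.

**Assumption 1.** There are $m$ and $\nu>0$ such that, however actions are chosen:

(i) $P(s\in\{S_{t+1},\dots,S_{t+m}\}\mid\mathcal F_t)\ge\nu$ for all $s$ and $t$;

(ii) $\operatorname{Var}(R_t\mid S_t,A_t,S'_t)\ge\nu$.

**Assumption 2.** For every deterministic $\pi$ and every $s$, the values $q^\pi(s,a)$, $a\in\mathcal A$, are distinct.

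**Assumption 3.** The $W_t$ lie in a compact set $\mathcal W$ of simplicial representations, and $\|W_{t+1}-W_t\|\le\beta_t$.

Assumption 1(i) holds, for example, when episodes have bounded length and their initial distribution has full support. Assumption 1(ii) can be enforced by adding a fair $\pm1$ coin to each reward, which changes no value function. Assumption 2 holds for almost every reward table and makes the optimal policy $\pi^\star$ unique. Appendix D shows how to enforce Assumptions 2 and 3.

The schedules enter through three quantities:
$$\eta_t=\alpha_t/\sigma_t,\qquad \lambda_t=\alpha_t/\sigma_t^2,\qquad r_t=\lambda_t+\beta_t/\eta_t.$$
The mean moves by about $\eta_t$ per update, which is $\lambda_t$ standard deviations of the internal policy.

**Assumption 4.** Each of the positive sequences $\alpha_t,\beta_t,\kappa_t,\sigma_t$ is eventually of the form $c\,t^{-x}\log^yt$, and $\kappa_t\le1$. Moreover:

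(i) $\sigma_t\log t\to0$, and $\kappa_t$, $\lambda_t/\kappa_t$ and $\beta_t/\eta_t$ are $O(t^{-\epsilon})$ for some $\epsilon>0$;

(ii) $\sum_t\eta_t^2=\infty$.

The ordering used by Chandak et al., with the critic fastest and the actor slowest, is allowed. One example is $\kappa_t=t^{-0.3}$, $\beta_t=t^{-0.55}$, $\alpha_t=t^{-0.6}$ and $\sigma_t=t^{-0.1}$. Unlike theirs, our critic's learning rate is not square-summable.

We say that the representation *settles* on a run if $W_t$ converges on that run, or if $\beta_t=o(\eta_t^2)$. The second alternative allows $W_t$ to wander forever.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) Almost surely, $\pi_t$ converges to a deterministic policy $\pi_\infty$, and $f_{W_t}(\theta_t(s))=\pi_\infty(s)$ for all $s$ and all large $t$.*

*(b) Almost surely, if the representation settles, then $\pi_\infty$ is edge-optimal for every limit point of $(W_t)$, and $\|\pi_t-\pi_\infty\|=O(r_t\log^{10}t)$.*

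*(c) If $W_t\equiv W$, the policy $\pi$ is edge-optimal for $W$, and $\theta_0(s)=w_{\pi(s)}$ for all $s$, then $P(\pi_\infty=\pi)>0$.*

**Theorem 2.** *Let Assumptions 1–4 hold, and let every $W\in\mathcal W$ be neighborly or order-preserving. Almost surely, if the representation settles, then $\pi_t\to\pi^\star$.*

*If also $\beta_t=o(\eta_t^2)$ and $t\eta_t^2\ge\log^2t$ for large $t$, then there is a constant $C$ such that, for every $k$,*
$$P\Big(\|v^\star-v^{\pi_u}\|\le C\lambda_u\log^{10}u\ \text{ for all }u\ge t\Big)\ge1-O(t^{-k}).$$

For example, take $W_t\equiv\Psi$ and, for large $t$,
$$\sigma_t=\log^{-2}t,\qquad\alpha_t=t^{-1/2}/\log t,\qquad\kappa_t=t^{-1/4},\qquad\beta_t=1/t.$$
Then $\|v^\star-v^{\pi_t}\|=\tilde O(t^{-1/2})$ almost surely and in expectation. This holds from any initialization and for any number of actions, with $d=4$.

*Proof (outline).* Lemma 2(ii) shows that the value rises whenever the policy is appreciably random. This rise dominates the noise, the critic's error and the motion of the decoder. The policy therefore switches between deterministic policies only finitely often.

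Suppose it remained at a policy that is not edge-optimal. Consider the closed set of positions from which the mean has no uniform chance of escaping its cell. If this set is nonempty, we can touch it from outside with a spherical cap whose center sorts the action values. By Lemma 2(i), the drift does not oppose motion into the cap, and the noise then produces such motion. So the set is empty. Appendix C gives the full argument. ∎

The next result, proved in Appendix D, needs no genericity of the MDP or of the learned embeddings.

**Corollary 1.** *Take any finite MDP satisfying Assumption 1(i), any learner that outputs unit embeddings in $\mathbb R^k$ with $k\ge2$, and schedules satisfying Assumption 4. Run Algorithm 1 in $\mathbb R^{k+4}$ with the reward perturbation and lifted decoder of Appendix D, using a tolerance $\epsilon\in(0,1)$. Almost surely, if the learner's output converges, then $\pi_t$ converges to a deterministic policy whose value is within $2\epsilon/(1-\gamma)$ of $v^\star$. For $\epsilon$ below a positive threshold depending on the MDP, this policy is optimal.*

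## 5 Sharpness Analysis

Neither the dimension nor Assumption 4(ii) can be relaxed.

**Theorem 3.** *Let $W_t\equiv W$ be simplicial.*

*(a) Suppose Assumption 4 holds and $W$ is not neighborly. Then there are a one-state MDP satisfying Assumptions 1–2 and an initialization from which Algorithm 1 converges to a suboptimal policy with positive probability. This applies whenever $d\le3$ and $|\mathcal A|\ge5$.*

*(b) Suppose Assumption 4 holds with (ii) replaced by $\sum_t\eta_t^2<\infty$. Then, in any MDP, every deterministic policy $\pi$ is the limit with positive probability from $\theta_0(s)=w_{\pi(s)}$.*

*Proof.* (a) Take distinct actions $a,b$ that are not neighbors. Use noisy rewards with distinct means, with $b$ best and $a$ second best. Always playing $a$ is edge-optimal and suboptimal, so Theorem 1(c) applies. The graph of a polytope of dimension at most three is planar, so it cannot be complete on five or more vertices.

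(b) Choose $\varrho>0$ so that, for each $a$, the ball of radius $4\varrho$ about $w_a$ lies in $\mathcal C_a(W)$. The errors $\delta_t$ are bounded. While $|\theta_t(s)-w_{\pi(s)}|\le3\varrho$, every $|g_b|$ at state $s$ is at most $Ce^{-c/\sigma_t^2}$. By (2) and (3) below, the increment of $\theta_t(s)$ then has conditional mean $O(\eta_t^2+e^{-c/\sigma_t^2})$ and second moment $O(\eta_t^2)$. Both bounds are summable.

Fix a large $t_0$. With positive probability, $Z_0,\dots,Z_{t_0-1}$ are so small that all means are within $\varrho$ of their initial values at time $t_0$. Given this event, Doob's inequality for the stopped process shows that they stay within $3\varrho$ forever with probability at least $1/2$. In that case $\pi_t\to\pi$. ∎

## 6 Conclusion

With shrinking variance, PG-RA performs policy improvement along the edges of the embedding polytope. This strengthens its guarantee in three ways. (a) The policy converges to a single limit, and the possible limits are known exactly. (b) The limit is optimal for neighborly or order-preserving embeddings. (c) The last iterate comes with a rate. Explicit constants, and actors that share parameters across states, remain open.

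# Appendix

## A Proof of Lemma 1

A nonzero trigonometric polynomial of degree at most two has at most four zeros in $[0,2\pi)$. Hence no five points of the curve defining $\Psi$ lie in a hyperplane. Any five or fewer are therefore affinely independent, and $\Psi$ is simplicial.

The function
$$\tau\mapsto-(1-\cos(\tau-\tau_a))(1-\cos(\tau-\tau_b))$$
is a trigonometric polynomial of degree two that is maximized exactly at $\tau_a$ and $\tau_b$. Its nonconstant coefficients give a vector $z\neq0$ with $N_\Psi(z)=\{a,b\}$. The vector $(0,z)$ does the same for every lift.

It remains to show that any $n\le k+5$ lifted points are affinely independent for almost every $(u_a)$. For $n\le5$ this always holds. Otherwise, give five of the actions the vector $-e_1$, and give the others the standard basis vectors $e_1,\dots,e_{n-5}$.

The vectors $e_j+e_1$ are linearly independent, so an affine dependence must vanish on the latter actions. By the last four coordinates, it then vanishes on the first five as well. The Gram determinant of the differences is thus a nonzero analytic function on a connected product of spheres, and its zero set is null. ∎

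## B Proof of Lemma 2

Let $B_a=\{z:x+\sigma z\in\mathcal C_a(W)\}$, and let $\varphi$ be the standard Gaussian density. Let $\mu_{ab}$ be the integral of $\varphi$ over $B_a\cap B_b$ with respect to $(d-1)$-dimensional area. Three distinct points on a sphere are not collinear, so triple intersections have zero area.

Since $z\varphi(z)=-\nabla\varphi(z)$, the divergence theorem gives
$$\sum_aq_ag_a=\sum_{\{a,b\}}\mu_{ab}\,(q_a-q_b)\,\frac{w_a-w_b}{|w_a-w_b|}.\tag{1}$$

The Gaussian isoperimetric inequality (Borell, 1975) implies that a finite union of polyhedra with Gaussian measure $u$ has Gaussian surface area at least $c_0u(1-u)$, for an absolute constant $c_0>0$. Apply this to $\bigcup_{a:q_a>h}B_a$ and integrate over $h\in\mathbb R$. The result is
$$\sum_{\{a,b\}}\mu_{ab}|q_a-q_b|\ge c_0D(q).$$

(i) Put $N=N_{W^0}(x^0)$. There is $\varrho>0$ such that $N_W(e)\subseteq N$ whenever $\|W-W^0\|\le\varrho$ and $|e-x^0|\le2\varrho$. Take such a $W$, and take $|x-x^0|\le\varrho$.

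If $\{a,b\}\not\subseteq N$, then $B_a\cap B_b$ is a subset of a hyperplane and is contained in $\{|z|\ge\varrho/\sigma\}$. Hence $\mu_{ab}\le Ce^{-c/\sigma^2}$.

If $a,b\in N$ are distinct, then $\langle x^0,w_a^0-w_b^0\rangle=0$. So, as $(W,x)\to(W^0,x^0)$,
$$\langle(I-xx^\top)y,\ w_a-w_b\rangle\to\langle y,w^0_a-w^0_b\rangle\ne0.$$
By (1), on a small enough neighborhood each such pair contributes at least $c\mu_{ab}|q_a-q_b|$ to $\langle y,G(q)\rangle$. Summing over pairs proves (i).

(ii) By affine independence, each strict ordering of $N$ is induced by some $y\neq0$. Finitely many vectors $y$ therefore suffice to sort every $q$ at $(W^0,x^0)$. Apply (i) to them, and cover $\mathcal W\times\mathbb S$ by finitely many of the resulting neighborhoods. ∎

## C Global Convergence of PG-RA

We first derive an ascent inequality and deduce convergence to a deterministic policy. We then exclude limits that are not edge-optimal, and finally assemble the theorems.

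### C.1 Setup

Constants $c,C>0$ may change between occurrences. They may depend on the MDP, $m$, $\nu$, $\mathcal W$ and the schedules. All estimates are for $t$ beyond a deterministic threshold, and $\ell=\log t$.

A quantity is *negligible* if it has a deterministic bound that is $O(t^{-k})$ for every $k$. Examples are $e^{-c/\sigma_t^2}$ and $P(|Z|>\ell)$.

By Assumption 4, each schedule varies by a bounded factor on $[t,4t]$, and $|\sigma_{t+1}/\sigma_t-1|\le C/t$. Also $r_t=O(t^{-\epsilon})$ for some $\epsilon>0$. Assumption 4(ii) gives $\eta_t^2\ge c/(t\log t)$, and hence $t\lambda_t^2\to\infty$.

Since $\kappa_t\le1$, induction gives $\|V_t\|\le R_{\max}/(1-\gamma)$. So $\delta_t$ is bounded. Put
$$\hat q_t(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s,a,s')V_t(s').$$
Let $s=S_t$ and $x=\theta_t(s)$, and evaluate $G$ at $(W_t,x,\sigma_t)$. Expanding $\Gamma$ and using $\sum_ag_a=0$ gives
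$$\theta_{t+1}(s)-x=\eta_t\delta_t(I-xx^\top)Z_t+O(\eta_t^2|Z_t|^2),\tag{2}$$
$$\mathbf E[\delta_t(I-xx^\top)Z_t\mid\mathcal F_t]=G(\hat q_t(s,\cdot)).\tag{3}$$

Define $J(\pi)=\sum_sv^\pi(s)$ and $J_t=J(\pi_t)$. The performance difference identity (Kakade and Langford, 2002) reads
$$J(\pi')-J(\pi)=\sum_s\omega^{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)q^\pi(s,a).\tag{4}$$
Here $\omega^\pi(s)=\sum_{s_0}(I-\gamma\mathcal P^\pi)^{-1}(s_0,s)$, where $\mathcal P^\pi$ is the transition matrix of $\pi$. It lies in $[1,|\mathcal S|/(1-\gamma)]$. The functions $v^\pi$, $q^\pi$ and $\omega^\pi$ are Lipschitz in $\pi$.

Let $\operatorname{dist}(\pi)$ be the distance from $\pi$ to the set of deterministic policies. Let $\bar\pi_t$ be a deterministic policy nearest to $\pi_t$, and put
$$p_t=\operatorname{dist}(\pi_t)+1/t,\qquad D^\pi(s)=\sum_{\{a,b\}}\pi(a|s)\pi(b|s)\,|q^\pi(s,a)-q^\pi(s,b)|.$$
The term $1/t$ lets bounds that involve $p_t$ absorb negligible errors.

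**Lemma 3.** *Every policy satisfies $\max_sD^\pi(s)\ge c\operatorname{dist}(\pi)$.*

*Proof.* Near a deterministic policy, all gaps between action values are bounded below by Assumption 2, which gives the claim there. By compactness, it remains to show that the left side is positive when $\pi$ is not deterministic.

If it vanished, every action in the support of $\pi(\cdot|s)$ would have value $v^\pi(s)$. A deterministic policy choosing from these supports would have the same value functions as $\pi$. It would then have tied action values, contrary to Assumption 2. ∎

### C.2 An Ascent Inequality

**Lemma 4.** *If $|Z_t|\le\ell$, then*
$$\|\pi_{t+1}-\pi_t\|\le C\ell^3\lambda_tp_t.\tag{5}$$
*Moreover, $Y_t=(J_{t+1}-J_t)\mathbf 1\{|Z_t|\le\ell\}$ satisfies*
$$\mathbf E[Y_t\mid\mathcal F_t]\ge\lambda_t\Big(cD^{\pi_t}(S_t)^2-C\ell^2p_t^2\|V_t-v^{\pi_t}\|-C\ell^6r_tp_t\Big).\tag{6}$$

*Proof.* We first compare the action probabilities $P_a$ and $P'_a$ at $(W,x,\sigma)$ and $(W',x',\sigma')$, where $\sigma=\sigma_t$. Put
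$$\Delta=\|W-W'\|,\qquad\xi=(\Delta+|x-x'|+|\sigma-\sigma'|)/\sigma,$$
and suppose $\xi\le\ell^{-3}$.

By compactness there is $L$ with $L(1-\langle w_a,w_b\rangle)\ge6$ for all $a\ne b$ and all $W\in\mathcal W$. If $e\in\mathcal C_a(W)$ and $|e|\le2$, then for each $b\ne a$,
$$\langle e+L\Delta w_a,\ w'_a-w'_b\rangle\ge L\Delta(1-\langle w_a,w_b\rangle)-6\Delta\ge0.$$
Thus $e+L\Delta w_a\in\mathcal C_a(W')$.

Within distance $\sigma\ell$ of its center, the density of $\mathcal N(x+L\Delta w_a,\sigma^2I)$ is at most $1+C\ell^2\xi$ times that of $\mathcal N(x',\sigma'^2I)$. So $P_a\le(1+C\ell^2\xi)P'_a$ up to a negligible error. Exchanging the two parameter triples gives
$$|P'_a-P_a|\le C\ell^2\xi P_a+\text{negligible}.\tag{7}$$
One step with $|Z_t|\le\ell$ has $\xi\le C\ell\lambda_t$. At each state $s$, sum (7) over $a\ne\bar\pi_t(s)$ and use that probabilities sum to one. This proves (5).

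For (6), assume $|Z_t|\le\ell$ and let $\pi'$ be the policy obtained by updating only $\theta$. The subsequent change of $W$ and $\sigma$ has $\xi\le C(\beta_t/\sigma_t+1/t)\le C\lambda_tr_t$. By (7), it changes $J$ by at most $C\ell^2\lambda_tr_tp_t$.

Write $s=S_t$, $x=\theta_t(s)$ and $H=(\theta_{t+1}(s)-x)/\sigma_t$, so that $|H|\le C\ell\lambda_t$. On $|z|\le\ell$, the likelihood ratio of the shifted Gaussian is
$$e^{\langle z,H\rangle-|H|^2/2}=1+\langle z,H\rangle+O(\ell^2|H|^2).$$
The region $|z|>\ell$ contributes negligibly. For $a\ne\bar\pi_t(s)$ we obtain
$$\pi'(a|s)-\pi_t(a|s)=\langle g_a,H\rangle+O(\ell^4\lambda_t^2p_t),\qquad|g_a|\le C\ell p_t.$$
The same bounds hold for $a=\bar\pi_t(s)$, because the probability changes and the vectors $g_a$ each sum to zero.

Let $q=q^{\pi_t}(s,\cdot)$ and $\hat q=\hat q_t(s,\cdot)$. In (4), replacing $\omega^{\pi'}$ by $\omega^{\pi_t}$ costs $O(\|\pi'-\pi_t\|^2)$. Together with (2), this gives
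$$J_{t+1}-J_t=\lambda_t\,\omega^{\pi_t}(s)\,\delta_t\langle G(q),Z_t\rangle+O(\ell^6\lambda_tr_tp_t).$$
By (3), the truncated leading term has conditional mean $\lambda_t\omega^{\pi_t}(s)\langle G(q),G(\hat q)\rangle$, up to a negligible error. The bound on $g_a$ gives
$$\langle G(q),G(\hat q)\rangle\ge|G(q)|^2-C\ell^2p_t^2\|V_t-v^{\pi_t}\|.$$
Lemma 2(ii) completes the proof. ∎

Set
$$\rho_t=r_t\log^{10}t,\qquad n_t=\lceil\ell^2\rceil\lceil1/\kappa_t\rceil,\qquad t^+=t+n_t.$$
Note that $n_t=o(t)$.

**Lemma 5.** *There are $\epsilon_0>0$ and events $\Omega_t$, with $P(\Omega_t^c\mid\mathcal F_t)$ negligible, on which the following hold. For $t\le k\le4t$ we have $|Z_k|\le\log k$. For $t^+\le u\le u'\le4t$ we have*
$$\|V_u-v^{\pi_u}\|\le t^{-\epsilon_0},\tag{8}$$
$$J_{u'}-J_u\ge c\lambda_t\sum_{k=u}^{u'-1}(p_k^2-\rho_k^2)-\rho_t.\tag{9}$$

*Proof.* We discard polynomially many events, each of negligible conditional probability. Gaussian tails give the bound on $Z_k$. By Assumption 1(i) and Azuma's inequality, we may also assume that each interval of length $n\ge\ell^2$ in $[t,4t]$ contains at least $cn$ visits to each state.

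*The critic.* Fix $u$. Put $v=v^{\pi_{u-n_t}}$ and $e_k=V_k-v$. Fix $s$ and put $I_k=\mathbf 1\{S_k=s\}$. For $u-n_t\le k<u$,
$$e_{k+1}(s)=(1-\kappa_kI_k)e_k(s)+\kappa_kI_k\big[\gamma(\mathcal P^{\pi_k}e_k)(s)+b_k+\zeta_k\big].$$
Here $\zeta_k=\delta_k-\mathbf E[\delta_k\mid\mathcal F_k]$, and $b_k$ is the Bellman residual of $v$ under $\pi_k$ at $s$.

By (5), $|b_k|\le Cn_t\ell^3\lambda_t$. By Azuma's inequality, we may assume that the sum of $\kappa_kI_k\zeta_k$ over any subinterval has absolute value at most $C\ell^2\sqrt{\kappa_t}$. Both bounds are at most
$$\epsilon'=C\ell^5\big(\sqrt{\kappa_t}+\lambda_t/\kappa_t\big).$$

Split $[u-n_t,u]$ into $\lceil\ell^2\rceil$ pieces of length $\lceil1/\kappa_t\rceil$. On a piece starting at $j$, let $M$ be the maximum of $\|e_k\|$. Unrolling the recursion gives
$$|e_k(s)|\le\Pi\|e_j\|+(1-\Pi)\gamma M+C\epsilon',\qquad\Pi=\prod_{i=j}^{k-1}(1-\kappa_iI_i).$$
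The noise term here is bounded by summation by parts, since its weights are monotone and lie in $[0,1]$.

It follows that $M\le\|e_j\|+C\epsilon'$. At the end of the piece $\Pi\le e^{-c}$, so the error there is at most $(1-c)\|e_j\|+C\epsilon'$. After all the pieces, $\|e_u\|\le Ce^{-c\ell^2}+C\epsilon'$. Since $\|v-v^{\pi_u}\|\le C\epsilon'$, this proves (8).

*The drift.* Split $[u,u')$ into blocks of length $\lceil\ell^2\rceil$ and a shorter remainder. On a block starting at $j$, (5) gives $\|\pi_k-\pi_j\|\le C\ell^5\lambda_tp_j$. By Lemma 3 and the Lipschitz continuity of $D^\pi$, some state $s$ satisfies $D^{\pi_k}(s)^2\ge cp_j^2-Ct^{-2}$ throughout the block. That state is visited at least $c\ell^2$ times in the block. Hence
$$\sum_kD^{\pi_k}(S_k)^2\ge\sum_k(cp_k^2-Ct^{-2})-C\ell^2.$$
Insert this and (8) into (6), and apply Young's inequality to $\ell^6r_kp_k$. We obtain
$$\sum_k\mathbf E[Y_k\mid\mathcal F_k]\ge\lambda_t\sum_k(cp_k^2-C\ell^{12}r_k^2)-C\lambda_t\ell^2.$$

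*The noise.* By (5), $|Y_k|\le C\ell^3\lambda_tp_k$, and this bound is $\mathcal F_k$-measurable. Put $\tilde Y_k=Y_k-\mathbf E[Y_k\mid\mathcal F_k]$. By Hoeffding's lemma, for each $\vartheta>0$ the process
$$\exp\Big(-\vartheta\sum_k\tilde Y_k-C\vartheta^2\ell^6\lambda_t^2\sum_kp_k^2\Big)$$
is a supermartingale in the upper limit of summation. Take $\vartheta=1/(\lambda_t\ell^7)$. Except with probability $e^{-\ell^2}$,
$$\sum_k\tilde Y_k\ge-C\ell^{-1}\lambda_t\sum_kp_k^2-\lambda_t\ell^9.$$
Adding the drift and noise bounds proves (9). ∎

### C.3 Convergence to a Deterministic Policy

Call a time $k$ *quiet* if $p_k\le2\rho_k$.

**Lemma 6.** *Let $t_0$ be large, and suppose $\Omega_t$ holds for all $t\ge t_0$.*

*(i) For each $u\ge t_0^+$, there is a quiet time in $(u,u+C\lambda_u^{-2}]$.*

*(ii) Let $u<u'$ be consecutive quiet times with $u\ge t_0^+$. Then $J_k\ge J(\bar\pi_u)-C\rho_k$ for all $k\in[u,u']$. Moreover, either $J(\bar\pi_{u'})>J(\bar\pi_u)$, or $\|\pi_k-\bar\pi_u\|\le1/\log u$ for all $k\in[u,u']$.*

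*Proof.* For $u\ge t_0^+$, the interval $[u,2u]$ lies in $[t^+,4t]$ for some $t\ge t_0$. So (9) is available on it.

(i) Let $I\subseteq[u,2u]$ be an interval without quiet times. For $k\le k'$ in $I$,
$$J_{k'}-J_k\ge c\lambda_u\sum_{j=k}^{k'-1}p_j^2-C\rho_u.$$
Classify the times $k\in I$ by the policy $\bar\pi_k$ and by the power of two $h$ with $p_k\in[h,2h)$. Only values $h\ge c\rho_u$ occur.

Within a class, $|J_k-J(\bar\pi_k)|\le Ch$. Applying the last display to the first and last members of the class shows that it has at most $C/(\lambda_uh)$ members. Summing over classes gives
$$|I|\le C/(\lambda_u\rho_u)\le C\lambda_u^{-2}=o(u).$$

(ii) Since $|J_u-J(\bar\pi_u)|\le C\rho_u$, inequality (9) gives
$$J_k\ge J(\bar\pi_u)+c\lambda_u\sum_{u<j<k}p_j^2-C\rho_u\qquad(u\le k\le u').$$
This proves the first claim.

Suppose $\|\pi_k-\bar\pi_u\|$ exceeds $1/\log u$ at some $k\in[u,u']$. By (5), it first spends at least $c/(\lambda_u\log^4u)$ steps in $[1/(2\log u),1/\log u]$. At those steps $p_j\ge1/(2\log u)$, because distinct deterministic policies are at distance one. Since $u'$ is quiet,
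$$J(\bar\pi_{u'})\ge J(\bar\pi_u)+c\log^{-6}u-C\rho_u>J(\bar\pi_u).\qquad∎$$

In the second alternative of (ii), $\bar\pi_{u'}=\bar\pi_u$. The first alternative therefore occurs at most $|\mathcal A|^{|\mathcal S|}$ times.

The next lemma converts bounds on the value into bounds on the policy. We use the following consequence of the convexity of cells: if $\theta_t(s)$ is not in the interior of $\mathcal C_a(W_t)$, then $\pi_t(a|s)\le1/2$.

**Lemma 7.** *Let $\pi$ be edge-optimal for $W^0\in\mathcal W$. There are $\epsilon,c>0$ such that $\|W_t-W^0\|\le\epsilon$ and $\|\pi_t-\pi\|\le\epsilon$ imply*
$$J(\pi)-J_t\ge c\|\pi_t-\pi\|-\text{negligible}.$$

*Proof.* Any two actions $a,b\in N_{W^0}(x)$, with $x\in\mathbb S$, are neighbors. Indeed, affine independence provides a vector $y$ whose inner products with $w^0_a$ and $w^0_b$ are equal and exceed those with the other embeddings in that set. Then $N_{W^0}(x+hy)=\{a,b\}$ for small $h>0$.

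Let $a=\pi(s)$, and let $b\ne a$ be a non-neighbor of $a$. By compactness, for $W$ near $W^0$ the distance between $\mathcal C_b(W)$ and $\mathcal C_a(W)\cap\mathbb S$ is bounded below. For $\epsilon<1/2$ we have $\theta_t(s)\in\mathcal C_a(W_t)$, so $\pi_t(b|s)$ is negligible.

Every neighbor $b$ of $a$ satisfies $v^\pi(s)-q^\pi(s,b)\ge c$, by Assumption 2. The claim now follows from (4) with $\pi'=\pi_t$. ∎

### C.4 Escape from Policies That Are Not Edge-Optimal

The argument adapts the exterior-sphere method for maximum principles (Bony, 1969).

**Lemma 8.** *Let $W$ be simplicial and let $q$ have distinct entries. Suppose $a$ has a neighbor $b$ with $q_b>q_a$. For every nonempty closed $K\subseteq\mathcal C_a(W)\cap\mathbb S$, there are $x\in K$ and $y\in\mathbb S\setminus\{\pm x\}$ such that $x$ is the unique maximizer of $\langle y,\cdot\rangle$ on $K$, and $y$ sorts $q$ at $(W,x)$.*

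*Proof.* The set $O=\{x\in\mathbb S:N_W(x)=\{a\}\}$ is the intersection of $\mathbb S$ with an open convex cone containing $w_a$. It is connected, and it is dense in $\mathcal C_a(W)\cap\mathbb S$. There are three cases.

*Case 1: $K$ meets $O$ but does not contain it.* By connectedness, some point of $K\cap O$ is a limit of points of $O\setminus K$. Choose $y_0\in O\setminus K$ so close to it that a nearest point $x\in K$ to $y_0$ lies in $O$. Let $y$ be the midpoint of the short arc from $y_0$ to $x$. Then $x$ is the unique nearest point of $K$ to $y$. The sorting condition is vacuous at $x$.

*Case 2: $K$ contains $O$.* Then $K=\mathcal C_a(W)\cap\mathbb S$. Choose $x\in\mathbb S$ with $N_W(x)=\{a,b\}$, and put $z=w_b-w_a$.

*Case 3: $K$ misses $O$.* Choose $x\in K$ minimizing $|N_W(x)|$, which is at least two. By affine independence, the span of the differences $w_i-w_j$, for $i,j\in N_W(x)$, contains a vector $z$ with $\langle z,w_i-w_j\rangle=q_i-q_j$ for all such $i,j$. For $x'\in K$ near $x$ we have $N_W(x')\subseteq N_W(x)$, and minimality forces equality. Hence $\langle z,x'\rangle=0$ for these $x'$.

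In Cases 2 and 3, the vector $z$ is nonzero, is orthogonal to $x$, and sorts $q$ at $(W,x)$. Also $\langle z,\cdot\rangle\le0$ on a neighborhood of $x$ in $K$. On the rest of $K$, the function $\langle x,\cdot\rangle$ is bounded away from one. So $y=\Gamma(x+hz)$ has the required properties for small $h>0$. ∎

Let $n(t,T)$ be the first $u>t$ with $\sum_{k=t}^{u-1}\eta_k^2\ge T$. It is finite by Assumption 4(ii). We call $[t,n(t,T)]$ a *window*.

**Lemma 9.** *Let the deterministic policy $\pi$ fail to be edge-optimal for $W^0\in\mathcal W$. Call a time $u$ an $\epsilon$-departure if*
$$\max\{\|\pi_u-\pi\|,\ \|V_u-v^\pi\|,\ \|W_u-W^0\|\}>\epsilon.$$
*There are $\epsilon,c,T>0$ such that, for all large $t$,*
$$P\big([t,n(t,T)]\text{ contains an $\epsilon$-departure}\mid\mathcal F_t\big)\ge c.\tag{10}$$

*Proof.* Fix a state $s$ at which $a=\pi(s)$ has a better neighbor, and put $q=q^\pi(s,\cdot)$.

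Call $x\in\mathbb S$ *escapable* if it has a neighborhood $U$ such that, for some constants and all large $t$, (10) holds on the event $\{\theta_t(s)\in U\}$. The escapable points form an open set. On a compact set of escapable points, the constants can be chosen uniformly.

Every $x\notin\mathcal C_a(W^0)$ is escapable. Indeed, if $\theta_t(s)$ is near $x$ and $W_t$ is near $W^0$, then $\pi_t(a|s)\le1/2$, so $t$ is itself a departure.

The set $K$ of non-escapable points is thus a closed subset of $\mathcal C_a(W^0)\cap\mathbb S$. It suffices to prove that $K$ is empty. Suppose otherwise, and take $x,y$ from Lemma 8.

Choose an open neighborhood $U$ of $x$ and $\epsilon>0$ so that the following hold whenever $\theta=\theta_k(s)\in U$ and $k$ is not an $\epsilon$-departure:

- $(W_k,\theta)$ lies in the neighborhood given by Lemma 2(i) for $(W^0,x,y)$;
- $\hat q_k(s,\cdot)$ has the same strict ordering as $q$;
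- $|(I-\theta\theta^\top)y|\ge c$.

Let $\tau$ be the first $k\ge t$ at which $\theta_k(s)\notin U$, or an $\epsilon$-departure occurs, or $k=n(t,T)$. Put $X_k=\langle y,\theta_k(s)\rangle$ and $\Delta_k=X_{k+1}-X_k$.

If $S_k\ne s$, then $\Delta_k=0$. If $t\le k<\tau$ and $S_k=s$, then
$$\mathbf E[\Delta_k\mid\mathcal F_k]\ge-C\eta_k^2,\qquad\mathbf E[\Delta_k^2\mid\mathcal F_k]\ge c\eta_k^2,\qquad\mathbf E[|\Delta_k|^3\mid\mathcal F_k]\le C\eta_k^3.$$
All three bounds use (2). The first also uses (3) and Lemma 2(i). The second uses $\mathbf E[\delta_k^2\mid\mathcal F_k,Z_k]\ge\nu$, which follows from Assumption 1(ii).

Since $e^z\ge1+z+z^2/2+z^3/6$, a sufficiently large constant $L$ gives, for all large $t$,
$$\mathbf E[e^{LX_\tau}\mid\mathcal F_t]\ge e^{LX_t}+c\,\mathbf E\Big[\sum_{k=t}^{\tau-1}\eta_k^2\mathbf 1\{S_k=s\}\ \Big|\ \mathcal F_t\Big].\tag{11}$$
The left side is at most $e^L$.

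Divide the times after $t$ into blocks $(j,j+m]$. Given $\mathcal F_j$, each block contains a visit to $s$ with probability at least $\nu$. Among the blocks with $j<\tau$, only the last can have that visit at or after $\tau$. So (11) implies $\mathbf E[\sum_{k=t}^{\tau-1}\eta_k^2\mid\mathcal F_t]\le C$, with $C$ independent of $T$. By Markov's inequality,
$$P(\tau=n(t,T)\mid\mathcal F_t)\le C/T.$$

Put $h=\langle y,x\rangle$. Since $x$ is the unique maximizer on $K$, there is $\zeta>0$ such that the compact set
$$F=\{x'\in\mathbb S\setminus U:\langle y,x'\rangle\ge h-2\zeta\}$$
is disjoint from $K$. If $\theta_t(s)\in U$ and $X_t>h-\zeta$, then (11) gives
$$P(X_\tau\ge h-2\zeta\mid\mathcal F_t)\ge e^{-L}\big(e^{L(h-\zeta)}-e^{L(h-2\zeta)}\big)=:c_1>0.$$

Take $T\ge2C/c_1$. With probability at least $c_1/2$, either $\tau$ is a departure or $\theta_\tau(s)\in F$. The points of $F$ are escapable with uniform constants $\epsilon',c',T'$. Conditioning on $\mathcal F_\tau$, we find that a $\min(\epsilon,\epsilon')$-departure occurs in $[t,n(t,T+T'+1)]$ with probability at least $c_1c'/2$. So $x$ is escapable, a contradiction. ∎

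### C.5 Proof of Theorem 1

**(a)** By the Borel–Cantelli lemma, almost surely $\Omega_t$ holds for all large $t$. By Lemma 6, the policy $\bar\pi_u$ is eventually the same policy $\pi_\infty$ at all quiet times $u$, and only the second alternative of Lemma 6(ii) occurs from then on. Together with (8), this gives
$$\pi_t\to\pi_\infty,\qquad V_t\to v^{\pi_\infty},\qquad J_t\ge J(\pi_\infty)-C\rho_t\ \text{ for large }t.\tag{12}$$
Once $\pi_t(\pi_\infty(s)|s)>1/2$, the mean $\theta_t(s)$ lies in the interior of the cell of $\pi_\infty(s)$.

**(b)** Fix a deterministic $\pi$. Each $W^0\in\mathcal W$ for which $\pi$ is not edge-optimal has constants $\epsilon,c,T$ from Lemma 9. Countably many of the open balls with center $W^0$ and radius $\epsilon/2$ cover all such representations. Fix one of these balls, $B$.

Let $H_t$ be the event that $W_t\in B$ and $[t,n(t,T)]$ contains an $\epsilon$-departure. For each $j$ and all large $t\ge j$,
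$$P\Big(\bigcup_{u\ge j}H_u\ \Big|\ \mathcal F_t\Big)\ge c\,\mathbf 1\{W_t\in B\}.$$
By Lévy's zero-one law, almost surely, if $W_t\in B$ infinitely often then $H_t$ occurs infinitely often.

If the representation settles, then $\max_{t\le u\le n(t,T)}\|W_u-W_t\|\to0$. If also $\pi_\infty=\pi$, then (12) shows that $H_t$ fails for all large $t$. Hence $B$ contains no limit point of $(W_t)$. Taking the countable union over $B$ and $\pi$ proves edge-optimality.

For the rate, cover the compact set of limit points by finitely many of the neighborhoods from Lemma 7. That lemma and (12) give $\|\pi_t-\pi_\infty\|=O(\rho_t)$.

**(c)** Fix a large $t$. Each $w_a$ is interior to its cell. With positive probability, $Z_0,\dots,Z_{t-1}$ are so small that $\|\pi_t-\pi\|\le1/t$. Given this event, all $\Omega_u$ with $u\ge t$ hold with probability at least $1/2$.

In that case (5) gives $\|\pi_{t^+}-\pi\|\le C/t$. So $t^+$ is quiet, with $\bar\pi_{t^+}=\pi$. Lemma 6 then gives $J_k\ge J(\pi)-C\rho_k$ for all $k\ge t^+$.

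By Lemma 7, for $k\ge t^+$ the distance $\|\pi_k-\pi\|$ never lies in $(C\rho_k,\epsilon]$. By (5), it cannot jump over this interval. Hence $\pi_k\to\pi$. ∎

### C.6 Proof of Theorem 2

By Section 4.1, $\pi^\star$ is the only edge-optimal policy for each $W\in\mathcal W$. The first claim follows from Theorem 1(b).

For the second claim, take each deterministic $\pi\ne\pi^\star$ and cover $\mathcal W$ by finitely many of the balls used in Section C.5. Since $\beta_t=o(\eta_t^2)$, the representation moves too little in a late window to cause a departure from the ball's center. So there are common constants $\epsilon,c,T$ with the following property. For each $\pi\ne\pi^\star$, each late window contains, with conditional probability at least $c$, a time $u$ at which
$$\max\{\|\pi_u-\pi\|,\ \|V_u-v^\pi\|\}>\epsilon.\tag{13}$$

Divide $[2t,3t]$ into $2|\mathcal A|^{|\mathcal S|}+1$ intervals of equal length. Each contains at least $ct\eta_t^2\ge c\ell^2$ disjoint windows. Except with negligible probability, (13) therefore occurs in every interval for every $\pi\ne\pi^\star$, and $\Omega_u$ holds for all $u\ge t$. Assume both.

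At most $|\mathcal A|^{|\mathcal S|}$ gaps between consecutive quiet times follow the first alternative of Lemma 6(ii). Those that meet $[2t,3t]$ have length $o(t)$, so each meets at most two of the intervals. Some interval therefore meets none of them.

Throughout that interval, $\pi_u$ is within $1/\log t$ of a single deterministic policy. By (8) and (13), this policy must be $\pi^\star$. Lemma 6(ii) now gives $J_u\ge J(\pi^\star)-C\rho_u$ for all $u\ge3t$.

Finally, $\|v^\star-v^{\pi_u}\|\le J(\pi^\star)-J_u$, and $r_u\le2\lambda_u$ for large $u$. Replacing $t$ by $\lfloor t/3\rfloor$ completes the proof. ∎

## D Implementation Details and Proof of Corollary 1

### D.1 Rewards

Before the run, draw independent uniform variables $\zeta_s,\zeta'_a\in[-1,1]$, one for each state and one for each action. To each observed reward add $\epsilon\zeta_{S_t}\zeta'_{A_t}$ and a fresh fair $\pm1$ coin. The coin gives Assumption 1(ii).

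Fix a deterministic $\pi$, a state $s$ and actions $a\ne b$, labeled so that $a\ne\pi(s)$. The difference $q^\pi(s,a)-q^\pi(s,b)$ is linear in the reward table, and the coefficient of $\mathcal R(s,a)$ is one. This shows that Assumption 2 holds for almost every reward table. It also shows that the perturbed difference is a nonconstant polynomial in $(\zeta,\zeta')$. So the perturbed MDP satisfies Assumption 2 almost surely.

The perturbation changes each value by at most $\epsilon/(1-\gamma)$. The optimal policy of the perturbed MDP is therefore $2\epsilon/(1-\gamma)$-optimal in the original one. Since there are finitely many deterministic policies, it is exactly optimal when $\epsilon$ is small enough.

### D.2 Representations

Theorem 1(a)–(b) remain valid on the event that all limit points of $(W_t)$ are simplicial and $\|W_{t+1}-W_t\|\le\beta_t$ for all large $t$.

To see this, note first that the simplicial representations form an open set. Indeed, suppose $W^j\to W$ and each $W^j$ fails to be simplicial at a point $x^j$. Pass to a subsequence along which $x^j\to x$ and $N_{W^j}(x^j)$ is constant. This set of actions is contained in $N_W(x)$, and its embeddings in $W$ are affinely dependent.

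Write the open set as the union of the interiors of increasing compact subsets $\mathcal W_n$. For each $n$, consider the run in which, from time $n$ on, the representation is frozen just before it would violate Assumption 3 with $\mathcal W_n$. Our proofs use that assumption only at large times, so they apply to this run on the event $W_n\in\mathcal W_n$. On the event stated above, the true run coincides with one of these countably many runs.

Now let $u_t$ be the learner's output. Keep a copy $\tilde u$, drawn uniformly from the representations within distance $\epsilon$ of the current output. Redraw it only when $\|\tilde u-u_t\|>2\epsilon$. Let $W_t$ be the lift of $\tilde u$ from Lemma 1.

Almost surely, every such lift is simplicial and neighborly. If $u_t$ converges, there are finitely many redraws, so $W_t$ is eventually constant. Theorem 1, applied conditionally on $(\zeta,\zeta')$, shows that $\pi_t$ converges to the optimal policy of the perturbed MDP. Together with Section D.1, this proves Corollary 1. ∎

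For a learner that need not converge, one can instead move $W_t$ toward the lifted output by at most $\beta_t=o(\eta_t^2)$ per step, skipping any move that would leave a fixed compact set of simplicial lifts containing $W_0$. Theorem 2 then applies directly, although the decoder may no longer track the learner closely.
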